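\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\calH}{\mathcal H}
\newcommand{\kzC}{\textsc{$(k,z)$-Clustering}}

\begin{document}
\title{The Optimal Size of Kernel Clustering Coresets\\ as a Function of $k$, $z$ and $\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Krauthgamer, Lou and Zhang proved that kernel \kzC{} has $\eps$-coresets of size $2^{O(z)}\poly(k/\eps)$. Later work found the optimal size for each fixed $z$, but left factors $2^{O(z)}$ and $z^{O(z)}$ undetermined. We determine these factors. For all $k\ge 2^{\Omega(z)}$ and all $\eps$ below an absolute constant, the optimal size is
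\[
\tilde\Theta\Big(\eps^{-2}\min\Big\{k^{\frac z{z+2}}F(k^{1/z})^z,\ k\Big(\frac{z}{\artanh\eps}\Big)^z\Big\}\Big),
\]
where only powers of the logarithm of the size are hidden. The function $F$ is given by an elementary recursion, and $F(\beta)=\beta+\sqrt2$ for $\beta\ge1.8$. For $z^{\omega(1)}\le k\le2^{o(z)}$ we find the first two terms of the logarithm of the size, and the second involves a zero of the Airy function. The coresets work for every kernel and take time $\tO(nk)$, plus a term independent of $n$, to construct.
\end{abstract}

\section{Introduction}

Kernel clustering groups data by distances in an implicit feature space. The input is a set $X$ of $n$ points with weights $w_x>0$, and an oracle for a kernel $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ maps into a Hilbert space $\calH$. For $z\ge1$, kernel \kzC{} seeks a set $C\subseteq\calH$ of at most $k$ centers that minimizes
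\[
\cost(X,C)=\sum_{x\in X}w_x\min_{c\in C}\|\varphi(x)-c\|^z .
\]
An \emph{$\eps$-coreset} is a subset $S\subseteq X$ with nonnegative weights such that $\cost(S,C)\in(1\pm\eps)\cost(X,C)$ for every such $C$, in every feature space of $K$. The main theorem of Jiang, Krauthgamer, Lou and Zhang~\cite{JKLZ} constructs one of size $2^{O(z)}\poly(k/\eps)$ in time $\tO(nk)$. Its explicit size, inherited from~\cite{BJKW}, is $\tO(4^zk^2\eps^{-4})$.

\paragraph{The role of the power.}
The power $z$ leads from $k$-median and $k$-means to $k$-center. It is the only parameter on which coreset sizes depend exponentially. Let $N^*(k,z,\eps)$ be the least size that suffices for all datasets and kernels. Once $z$ is of order $\log(k/\eps)$, the known bounds on $N^*$ are polynomially far apart.

\paragraph{Our approach.}
The exponential losses come from constant factors in distance estimates, which are then raised to the power $z$. We replace these estimates by Hilbert-space arguments that lose only a factor $1+O(1/z)$, and we give instances on which they are tight.

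\subsection{Our Results}

All hidden constants in this paper are absolute. In particular, \emph{they do not depend on $z$}. We assume $0<\eps\le\eps_0$ for a small constant $\eps_0$. In size bounds, tildes hide constant powers of $z\log(k/\eps)$, which are polylogarithmic in the size.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower} and Corollary~\ref{cor:tight}]\label{thm:informal}
Let $F$ be the function defined in Section~\ref{sec:prelim}. For $k\ge2^{\Omega(z)}$,
\begin{equation}\label{eq:answer}
N^*(k,z,\eps)=\tilde\Theta\Big(\eps^{-2}\min\Big\{k^{\frac z{z+2}}F(k^{1/z})^z,\ k\Big(\frac{z}{\artanh\eps}\Big)^z\Big\}\Big).
\end{equation}
A coreset of this size can be built in time $\tO(nk)$ plus a term independent of $n$.
\end{theorem}

For $k\ge1.8^z$ the first term of the minimum equals $k^{\frac{2z+2}{z+2}}(1+\sqrt2\,k^{-1/z})^z$. Its exponential factor thus disappears when $k\ge z^z$. The second term shows that a size near-linear in $k$ costs a factor $z^z$.

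Our upper and lower bounds also hold for smaller $k$. There they do not match up to polylogarithmic factors, but they give the following.

\begin{corollary}\label{cor:airy}
Fix $\eps$, and let $z\to\infty$ with $\log z=o(\log k)$ and $\log k=o(z)$. Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\Ai$. Then
\[
N^*(k,z,\eps)=2^{z/2}\exp\big((2^{1/3}a_1+o(1))\,z^{1/3}\ln^{2/3}k\big).
\]
\end{corollary}

\paragraph{Comparison to previous coresets.}
Dimension-free Euclidean size bounds transfer to kernels~\cite{JKLZ}, so they are the right benchmark. The best are $2^{O(z)}\tO(k^{\frac{2z+2}{z+2}}\eps^{-2})$~\cite{HLW} (see also~\cite{CLSSS,BCPSS}) and $z^{O(z)}\tO(k\eps^{-z-2})$~\cite{CLSS}. Their minimum is optimal up to logarithms for fixed $z$~\cite{HLW,HHLX}, and we claim no gain in that case. For growing $z$, Huang and Vishnoi~\cite{HV} proved a lower bound $\Omega(k2^{z/20})$, which unlike ours allows coreset points outside $X$.

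Theorem~\ref{thm:informal} replaces both unspecified factors by their optimal values. Moreover, for \emph{every} $k$ and $z$ our size is at most $\tO(2^zk^{\frac{2z+2}{z+2}}\eps^{-2})$, against $\tO(4^zk^2\eps^{-4})$ in~\cite{JKLZ}. The price is the additive term in the running time. It is polynomial in the size bound for the first term of~\eqref{eq:answer}, and quasi-polynomial for the second.

\paragraph{Technical overview.}
There are two main new ingredients. The first is a sharp bound on total sensitivity. We follow the radii of the smallest balls that hold geometrically decreasing amounts of weight. Either these radii satisfy the recursion defining $F$, or we find a point that is close to every cheap solution. A tree with orthogonal edges realizes the same recursion and gives the lower bound.

The second ingredient finds the distance beyond which a cluster no longer needs many samples. We split each cluster into subgaussian pieces. On each piece, the cost of any number of remote centers lies between two simple functions, and their ratio yields the constant $z/\artanh\eps$.

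\subsection{Comparison to Other Approaches}

We use sensitivity sampling~\cite{LS,FL}. The usual bound $O(4^zk)$ on total sensitivity~\cite{LS,VX} rests on the triangle inequality. We use the variance identity instead, as in Rankin's packing bound~\cite{Ran}.

Chaining with separate treatment of near and remote clusters follows~\cite{CLSS,CLSSS,HLW,BCPSS}, and our cluster-based sampling distribution is close to that of~\cite{BCPSS}. We reprove what we need in order to keep the losses polynomial in $z$. For this we use bracketing~\cite{Oss}, perceptron-type covers~\cite{Zha}, and the nearest-point device of terminal embeddings~\cite{NN}. Our subgaussian pieces are centered at modes of a Gaussian density estimate, as in mean shift~\cite{FH}.

Among the lower bounds, Lemma~\ref{lem:tree} extends the coordinate-vector instance of~\cite{HV} to trees and combines it with the queries of~\cite{CLSS}. Lemma~\ref{lem:remote} sharpens the shared-center idea of~\cite{HLW}. Lemma~\ref{lem:hhlx} is the construction of~\cite{HHLX}, with the dependence on $z$ tracked. Airy zeros are familiar from slow passage through a fold bifurcation~\cite{Hab}.

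\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $B(x,r)$ for a closed ball, $w(Y)$ for the weight of $Y$, and $y_+=\max(y,0)$. Let $d(x,C)=\min_{c\in C}\|x-c\|$, $\cost(C)=\cost(X,C)$ and $\OPT=\min_{|C|\le k}\cost(C)$. Put $\alpha=\artanh\eps$.

\paragraph{Data model.}
Kernel evaluations and real arithmetic, including powers, take unit time. We identify $x$ with $\varphi(x)$. As observed in~\cite{JKLZ}, it suffices to treat $\calH=\operatorname{span}(X)\oplus\mathbb R$, because only the length of the component of a center orthogonal to $X$ matters. Our algorithms use only distances between averages of data points, which $K$ determines.

\paragraph{Known tools.}
\begin{theorem}[\cite{JKLZ}]\label{thm:old}
For $0<\delta<1$, a $\delta$-coreset of size $2^{O(z)}\poly(k/\delta)$ can be constructed in time $\tO(nk)$, with high constant probability.
\end{theorem}

\begin{fact}[\cite{AV}]\label{fact:av}
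In polynomial time, $D^z$-sampling finds $k$ data points whose expected cost is $O(4^z\log 2k)\OPT$.
\end{fact}

\begin{fact}[\cite{Hoc}]\label{fact:fl}
Given a finite list of candidate centers and $\lambda>0$, the minimum of $\lambda|Q|+\cost(Q)$ over subsets $Q$ of the list can be approximated within $O(\log 2|X|)$ in polynomial time.
\end{fact}

\begin{fact}\label{fact:var}
If $y_1,\dots,y_M$ have pairwise distances at least $\sqrt2r$ and mean $\mu$, then every point $p$ satisfies $\|p-\mu\|^2\le\max_i\|p-y_i\|^2-(1-1/M)r^2$.
\end{fact}
\begin{proof}
We have $\frac1M\sum_i\|p-y_i\|^2=\|p-\mu\|^2+\frac1{2M^2}\sum_{i,j}\|y_i-y_j\|^2$.
\end{proof}

\begin{fact}\label{fact:cells}
Given $m$ vectors $e_i$ of norm at most $1$ and a precision $\gamma\in(0,1]$, the unit ball splits into at most $(2m+1)^{4/\gamma^2}$ cells, on each of which every $\langle e_i,\cdot\rangle$ varies by at most $\gamma$.
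\end{fact}
\begin{proof}
Given $v$, start at $y=0$. While some $|\langle v-y,e_i\rangle|>\gamma/2$, add $\pm\gamma e_i/2$ to $y$ so that $\|v-y\|^2$ drops by at least $\gamma^2/4$. The final $y$ names the cell of $v$.
\end{proof}

\paragraph{The function $F$.}
For $\beta\ge1$ and $A>0$, put $\rho_j=\beta^j/A$. Call $A$ \emph{$\beta$-feasible} if there is an infinite sequence $1/A\ge r_0\ge r_1\ge\dots\ge0$ with
\begin{equation}\label{eq:rec}
\sqrt{\rho_j^2-r_j^2}+\sqrt{2r_{j-1}^2-r_j^2}\ \ge\ 1\qquad\text{for all }j\ge1 .
\end{equation}
Let $F(\beta)$ be the supremum of the $\beta$-feasible numbers, and let $F_z(b)=F(b^{1/z})^z$.

Feasibility is preserved when $A$ decreases or $\beta$ increases. The left side of~\eqref{eq:rec} is at least $\rho_j$, so only indices with $\rho_j<1$ matter. If $\beta^z\ge2$ and $A=O(\beta)$, there are $O(z)$ such indices, and one tests feasibility by taking each $r_j$ in turn as large as possible. The next lemma is proved in Appendix~\ref{app}.

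\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(i)] $F(1)=\sqrt2$ and $\beta\le F(\beta)\le\min\{\beta+\sqrt2,2\beta\}$. For $\beta\ge1.8$, $F(\beta)=\beta+\sqrt2$.
\item[(ii)] $\ln F(\beta)/\ln\beta$ is nonincreasing for $\beta>1$.
\item[(iii)] $F(e^\kappa)=\sqrt2\exp\big((2^{1/3}a_1+o(1))\kappa^{2/3}\big)$ as $\kappa\downarrow0$.
\end{enumerate}
\end{lemma}

\section{Coresets for Kernel \kzC}

\begin{theorem}\label{thm:main}
Let $X$ be a weighted $n$-point dataset with a kernel oracle, and let $k\ge1$, $z\ge1$, $0<\eps\le\eps_0$. With high constant probability, one can construct an $\eps$-coreset
\begin{enumerate}
\item[(a)] of size $\tO\big(k^{\frac z{z+2}}\eps^{-2}F_z(6kz)\big)$, in time $\tO(nk)+\poly(2^zk/\eps)$;
\item[(b)] of size $\tO\big(k\eps^{-2}(z/\alpha)^z\big)$, in time $\tO(nk)+(2^zk/\eps)^{O(z^2)}$.
\end{enumerate}
\end{theorem}

Put $\delta=c_0\eps/z$ for a small constant $c_0$. We first replace $X$ by a $\delta$-coreset from Theorem~\ref{thm:old} and merge coincident points. Fix $m=\poly(2^zk/\eps)$ with $m\ge|X|$ and $m\ge(e^z/\delta)^2$. We may assume that $|X|$ exceeds the target size, so $\OPT>0$. By Fact~\ref{fact:av} and Markov's inequality, we may also assume that we have a set $Q_0$ of $k$ points with $\cost(Q_0)\le\Gamma_0\OPT$, where $\Gamma_0=O(4^z\log2k)$.

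\subsection{Bounding the Sensitivities}

Let $M=\lceil z\rceil+1\le3z$, $\eta=1/M$ and $\beta=(2kM)^{1/z}$. Compute $A$ with $F(\beta)<A\le(1+1/z)F(\beta)$. Then $A$ is not $\beta$-feasible, $A>\sqrt2$, and $k\le A^z\le eF_z(6kz)$.

\begin{lemma}\label{lem:descent}
Let $Y\subseteq X$ and $\Lambda,D>0$, and put $W_j=4\Lambda(A/D)^z(2kM)^{-j-1}$. Suppose that $w(Y\cap B(x_0,\sqrt2D/A))\ge W_0$ for some $x_0\in Y$. Then in time $\poly(m)$ one can find $x\in Y$ such that $d(x,C)\le\sqrt{1+\eta}\,D$ for every $C$ with $\cost(C)\le\Lambda$.
\end{lemma}
\begin{proof}
Let $r_j\ge0$ be least such that $w(Y\cap B(p_j,\sqrt2r_jD))\ge W_j$ for some $p_j\in Y$. The sequence is nonincreasing and $r_0\le1/A$. As $A$ is infeasible, \eqref{eq:rec} fails for some $j=O(z)$. We return $x=p_{j-1}$.

Let $\cost(C)\le\Lambda$. Since $(1-\eta)^{-z/2}<2$, the points farther than $\sqrt{1-\eta}\,\rho_jD$ from $C$ weigh less than $2\Lambda(\rho_jD)^{-z}=W_{j-1}/2$. The other points of $Y\cap B(x,\sqrt2r_{j-1}D)$ therefore weigh more than $W_{j-1}/2=kMW_j$. So for some $c\in C$, the set
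\[
Z=Y\cap B(x,\sqrt2r_{j-1}D)\cap B(c,\sqrt{1-\eta}\,\rho_jD)
\]
weighs more than $MW_j$.

By minimality of $r_j$, an open ball of radius $\sqrt2r_jD$ around a point of $Y$ contains weight less than $W_j$ from $Y$. We can thus pick greedily $M$ points of $Z$ at pairwise distances at least $\sqrt2r_jD$, with repetition if $r_j=0$. By Fact~\ref{fact:var}, their mean $\mu$ satisfies
\begin{align*}
\|c-\mu\|^2&\le(1-\eta)(\rho_j^2-r_j^2)D^2,\\
\|x-\mu\|^2&\le(2r_{j-1}^2-(1-\eta)r_j^2)D^2\le(1+\eta)(2r_{j-1}^2-r_j^2)D^2 .
\end{align*}
Since \eqref{eq:rec} fails, $\|x-c\|\le\sqrt{1+\eta}\,D$.
\end{proof}

\begin{lemma}\label{lem:sens}
In time $\poly(m)$ one can compute numbers $\sigma_x\ge\sup_Cw_xd(x,C)^z/\cost(C)$ with $\sum_x\sigma_x=\tO(F_z(6kz))$.
\end{lemma}
\begin{proof}
\emph{A fixed budget.} Fix $\Lambda>0$. We maintain $u:X\to\mathbb R_+$ such that $u(x)\ge d(x,C)$ whenever $\cost(C)\le\Lambda$. Initially $u(x)=(\Lambda/w_x)^{1/z}$. At the start and after every update we replace $u(x)$ by $\min_y(u(y)+\|x-y\|)$. This keeps the invariant and makes $u$ $1$-Lipschitz. Call $x$ \emph{active} if $w_xu(x)^z>\Lambda/m$.

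For an active $x_0$, let $Y$ consist of the active $y$ with $u(y)\ge u(x_0)$, and let $D=u(x_0)/(1+\eta)$. If Lemma~\ref{lem:descent} applies, we divide $u(x)$ by $\sqrt{1+\eta}$ at the point $x$ it returns. This keeps the invariant and reduces $w_xu(x)^z$ by a constant factor. So the process stops after $O(m\log m)$ updates. At that time every active $x_0$ satisfies
\begin{equation}\label{eq:stop}
w\Big(\Big\{y\text{ active}:\ u(y)\ge u(x_0),\ \|y-x_0\|\le\frac{\sqrt2u(x_0)}{(1+\eta)A}\Big\}\Big)\,u(x_0)^z=O\Big(\frac{\Lambda A^z}{kM}\Big).
\end{equation}

We claim that
\begin{equation}\label{eq:sum}
\textstyle\sum_xw_xu(x)^z=O(zA^z\Lambda)\qquad\text{if }\Lambda\ge\OPT .
\end{equation}
Let $C^*$ be optimal and $\rho=1/((1+\eta)^3A)$. Inactive points contribute at most $\Lambda$. Points with $d(x,C^*)>\rho u(x)$ contribute at most $\rho^{-z}\Lambda=O(A^z\Lambda)$. Group the remaining points by their nearest center in $C^*$. Within a group $u(x)\le u(y)+\rho(u(x)+u(y))$, so $u(x)<6u(y)$. Each group thus splits into $O(M)$ classes of the form $U\le u<(1+\eta)U$, and such a class lies in a ball of radius $U/((1+\eta)^2A)$.

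Scan a class in increasing order of $u$. Keep a point if it is farther than $\sqrt2U/((1+\eta)A)$ from all points kept so far. Since $(1-\eta)(1+\eta)^2>1$, Fact~\ref{fact:var} shows that fewer than $M$ points are kept. Their sets in~\eqref{eq:stop} cover the class, so the class contributes $O(\Lambda A^z/k)$. There are $O(kM)$ classes, which proves~\eqref{eq:sum}.

\emph{All budgets.} Run this process for the $\tO(1)$ powers of two $\Lambda$ between $\cost(Q_0)/\Gamma_0$ and $2z^z\cost(Q_0)$. Discard the runs that exceed the bound in~\eqref{eq:sum}. The sum of $2w_xu(x)^z/\Lambda$ over the other runs bounds $w_xd(x,C)^z/\cost(C)$ whenever $\cost(C)\le z^z\cost(Q_0)$.

Now let $\cost(C)>z^z\cost(Q_0)$, and let $x$ lie in the cluster $X_o$ of $o\in Q_0$. Minkowski's inequality gives $w(X_o)^{1/z}d(o,C)\le(1+1/z)\cost(C)^{1/z}$. Hence
\[
\Big(\frac{w_xd(x,C)^z}{\cost(C)}\Big)^{1/z}\le\frac1z\Big(\frac{w_x\|x-o\|^z}{\cost(Q_0)}\Big)^{1/z}+\Big(1+\frac1z\Big)\Big(\frac{w_x}{w(X_o)}\Big)^{1/z}.
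\]
The right side has $\ell_z$-norm at most $(1+2/z)k^{1/z}$. Adding its $z$-th power to $\sigma_x$ raises the total by at most $e^2k$.
\end{proof}

\subsection{Analysis of Sampling}

Let $\pi$ be a distribution on $X$ with $\pi_x\ge1/(3m)$. Draw $N$ independent samples from $\pi$, and let $\xi_x$ be the number of draws of $x$ divided by $N\pi_x$. The sample $S$ has weights $\xi_xw_x$. For $v\in\mathbb R^X$ put $\err(v)=\sum_x(\xi_x-1)v_x$.

For $\Sigma\ge1$, call $v$ \emph{$\Sigma$-bounded} if $\|v\|_1\le1$ and $|v_x|\le\Sigma\pi_x$ for all $x$. For such $v$, Bernstein's inequality gives $|\err(v)|=O(\sqrt{\Sigma s/N}+\Sigma s/N)$ with probability at least $1-2e^{-s}$. Call a family of vectors \emph{accurate} if $|\err(v)|\le\delta$ for all its members.

\begin{lemma}\label{lem:chain}
Let $V$ be a family of $\Sigma$-bounded vectors and $H\ge\ln m$. Suppose that for each $\gamma\in[1/m,1]$, $V$ splits into at most $e^{H/\gamma^2}$ parts, and each part has a $\Sigma$-bounded $b$ such that $|v-v'|\le\gamma b$ coordinatewise for all $v,v'$ in the part. If $N\ge c_1\Sigma H\delta^{-2}\log^2m$ for a large constant $c_1$, then $V$ is accurate with probability at least $1-m^{-3}$.
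\end{lemma}
\begin{proof}
Let $\gamma_*=\delta/(\sqrt{c_1}\log m)\ge1/m$, so that $\Sigma H/N\le\gamma_*^2$. Put $\gamma_i=\max(2^{-i},\gamma_*)$ for $0\le i\le I=\lceil\log_2(1/\gamma_*)\rceil$. Fix a member of each part, and let $v^i$ be the member for the part of $v$ at scale $\gamma_i$. Put $v^{-1}=0$.

The vector $v^i-v^{i-1}$ is $3\gamma_i$ times a $\Sigma$-bounded vector, and it takes at most $e^{2H/\gamma_i^2}$ values. Bernstein's inequality with $s=O(H/\gamma_i^2)$ bounds the errors of all these values by $O(\gamma_*+\gamma_*^2/\gamma_i)=O(\gamma_*)$. It also gives $\err(b)=O(1)$ for all parts at the last scale, so $|\err(v-v^I)|\le\gamma_*(2+\err(b))=O(\gamma_*)$. Now sum over $i$.
\end{proof}

\begin{lemma}\label{lem:families}
Each family below is accurate with probability at least $1-m^{-3}$, once $N$ exceeds the stated threshold. In (b) and (c), $\nu\ge0$ is a fixed $\Sigma$-bounded vector.
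\begin{enumerate}
\item[(a)] For fixed $\ell_x\in[0,\infty]$, the vectors $v_x=w_x\min(d(x,C),\ell_x)^z/\cost(C)$ over $|C|\le k$, provided that they are $\Sigma$-bounded. The threshold is $\tO(\Sigma k\eps^{-2})$.
\item[(b)] For fixed $o\in\calH$, $T\ge4z$, and $\ell_x\ge T\|x-o\|$ on the support of $\nu$, the vectors $\nu_x(d(x,C)^z-\ell_x^z)_+/d(o,C)^z$ over $|C|\le j$ with $o\notin C$. The threshold is $\tO(\Sigma(1+j/T^2)\eps^{-2})$.
\item[(c)] For fixed reals $s_x$, the vectors $\nu_x\phi(s_x)$ over nonincreasing $\phi:\mathbb R\to[0,1]$. The threshold is $\tO(\Sigma\eps^{-2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The family in (c) lies in the convex hull of at most $m+1$ vectors that are $\Sigma$-bounded, so a union bound suffices. For the others we apply Lemma~\ref{lem:chain}. Let $\zeta=m^{-8}$ and $[y]=\lfloor\min(y,3)/\zeta\rfloor$. For a fixed nonnegative vector $(y_x)$, the vector $([\lambda y_x])_x$ is monotone in $\lambda$, so it takes only $m^{O(1)}$ values. The direction of the zero vector is taken to be $0$.

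(a) Put $\omega_x=(w_x/\cost(C))^{1/z}$. For a center $c$, let $p$ be its nearest data point, and put
\[
y_x=\omega_x\|x-c\|,\qquad a_x=\omega_x\|x-p\|\le2y_x,\qquad b_x=\omega_x\|c-p\|\le y_x .
\]
Then $y_x^2=a_x^2+b_x^2-2a_xb_x\theta_x$, where $\theta_x$ is the inner product of the directions of $x-p$ and $c-p$.

The signature of $C$ records $([\omega_x\ell_x])_x$. For each center it also records $p$, $([a_x])_x$, $([b_x])_x$, and the cell of the direction of $c-p$ from Fact~\ref{fact:cells}, with respect to the directions of the vectors $x-p$. The precision $\gamma'$ is a small constant times $\gamma/z$. There are $\exp(O(kz^2\gamma^{-2}\log m))$ signatures.

Let $C$ and $C'$ have equal signatures. If $y_x\le1$, then $y_x'^2\le(1+4\gamma')y_x^2+O(\zeta)$. Now $v_x^{1/z}\le1$ is the minimum of $\omega_x\ell_x$ and the values $y_x$ of the centers. Therefore $v'_x\le(1+O(z\gamma'))v_x+O(z\sqrt\zeta)$. By symmetry, Lemma~\ref{lem:chain} applies with $b=(v^*+\pi)/2$, where $v^*$ is any member of the part.

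(b) Put $R=d(o,C)$, $s_x=\ell_x/R$, $a_x=\|x-o\|/R\le s_x/T$ and $y_x=d(x,C)/R\in1\pm a_x$. The vector is $\nu_xh_x$ with $h_x=(y_x^z-s_x^z)_+$. If $s_x\ge4/3$ then $h_x=0$. If $s_x\le2$ then $|y_x-1|\le2/T\le1/(2z)$, and in this range $h_x$ is $O(1)$ and is $O(z)$-Lipschitz in $(y_x,s_x)$. In particular,
\begin{equation}\label{eq:crude}
|h_x-(1-s_x^z)_+|=O(z/T).
\end{equation}
For $\gamma\ge z/T$, the signature $([s_x])_x$ thus determines every $h_x$ within $O(\gamma)$.

For $\gamma<z/T$, drop the centers with $\|c-o\|>2R$, which serve no point with $s_x\le2$. Add $([a_x])_x$ to the signature. For each remaining center, add $[\|c-o\|/R]$ and the cell of the direction of $c-o$, with respect to the directions of the vectors $x-o$ and at precision $\gamma T/z$. When $s_x\le2$, this determines $\|x-c\|^2/R^2$ within $O(\gamma/z)$, and hence $h_x$ within $O(\gamma)$. After scaling by a constant, Lemma~\ref{lem:chain} applies with $b=\nu$ and $H=O((1+jz^2/T^2)\log m)$.
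\end{proof}

The last ingredient is the decomposition behind the constant $z/\alpha$.

\begin{lemma}\label{lem:pieces}
Let $\mu$ be a probability measure on $X$ with $\mu(B(o,r))\ge1-1/(2z)$. Then $\mu=\mu_0+\sum_i\lambda_i\nu_i$, where $\mu_0\ge0$ has mass at most $1/z$, each $\lambda_i\ge e^{-z/2}/(2z)$, and each $\nu_i$ is a probability measure on $B(o,r)$. Moreover, there are $o_i\in B(o,r)$ with
\[
\mathbb E_{\nu_i}\|x-o_i\|^2\le r^2,\qquad \mathbb E_{\nu_i}e^{\langle x-o_i,h\rangle}\le e^{r^2\|h\|^2/(2z)}\quad\text{for all }h\in\calH .
\]
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. Otherwise let $\mu'$ be the restriction of $\mu$ to the ball. While its mass $W$ exceeds $1/(2z)$, let $o_i$ maximize
\[
G(y)=\sum_x\mu'_xe^{-z\|x-y\|^2/(2r^2)}
\]
over $\calH$. We may take $o_i$ in the ball, since projecting onto the ball does not decrease $G$. Put $\lambda_i=G(o_i)\ge G(o)\ge e^{-z/2}W$. Let $\lambda_i\nu_i$ be the vector of summands of $G(o_i)$, and subtract it from $\mu'$.

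The inequality $G(o_i+r^2h/z)\le G(o_i)$ is exactly the second claim. Also $\mathbb E_{\nu_i}e^{z\|x-o_i\|^2/(2r^2)}=W/\lambda_i\le e^{z/2}$, and Jensen's inequality gives the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Common setup.} Suppose $Q$ has $k'$ nonempty clusters $X_o$, $o\in Q$, and $0<\cost(Q)\le\Gamma\,\OPT$. Let $r_o$ be least such that $B(o,r_o)$ holds at least a $1-1/(2z)$ fraction of the weight of $X_o$. For $x\in X_o$ put $\bar r_x=\max(\|x-o\|,r_o)$. Then $\sum_xw_x\bar r_x^z\le3z\cost(Q)$. Let $\pi^Q$ be the average of three distributions: the uniform one, $w_x/(k'w(X_o))$, and the one proportional to $w_x\bar r_x^z$.

For $T\ge8z$, put $\ell_x=T\bar r_x$ and write
\[
d(x,C)^z=f_x+g_x,\qquad f_x=\min(d(x,C),\ell_x)^z,\qquad g_x=(d(x,C)^z-\ell_x^z)_+ .
\]
Under $\pi^Q$, the vector $(w_xf_x/\cost(C))_x$ is $O(z\Gamma T^z)$-bounded. By Lemma~\ref{lem:families}(a), $\tO(k\Gamma T^z\eps^{-2})$ samples make the error from $f$ at most $\delta\cost(C)$.

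Call $X_o$ \emph{remote} if $g_x>0$ for some $x\in X_o$. Then $R_o:=d(o,C)>(T-1)r_o$, so all of $B(o,r_o)$ is at distance $(1\pm\frac1{7z})R_o$ from $C$. Hence
\begin{equation}\label{eq:remote}
\sum_{X_o\text{ remote}}w(X_o)R_o^z=O(\cost(C)).
\end{equation}

\emph{Part (a).} Let $T=(k/\Gamma_0)^{1/(z+2)}$, and note that $\Gamma_0^{2/(z+2)}=\tO(1)$. If $T<8z$, then $k^{2/(z+2)}=\tO(1)$. In this case let $\pi$ be the average of the uniform distribution and the one proportional to $\sigma_x$. By Lemma~\ref{lem:sens} and Lemma~\ref{lem:families}(a) with $\ell_x=\infty$, $\tO(kF_z(6kz)\eps^{-2})$ samples suffice, which is within the claimed bound.

If $T\ge8z$, sample from $\pi^{Q_0}$. Apply Lemma~\ref{lem:families}(b) to each cluster, with $\nu=w/w(X_o)$ on $X_o$, $\Sigma=3k$ and $j=k$. By~\eqref{eq:remote}, the error from $g$ is $O(\delta)\cost(C)$. Since $k\Gamma_0T^z=k^2/T^2$, both $f$ and $g$ need $\tO(k^{2-2/(z+2)}\eps^{-2})$ samples. This is within the claimed bound because $F_z(6kz)\ge k$.

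\emph{Part (b): choosing $Q$.} Take as candidates all averages of $\lceil z^2\rceil$ data points, with repetition. A subset of $X$ that lies in a ball of radius $r$ is within $(1+1/z)r$ of a single candidate. Indeed, project the center onto the convex hull of the subset, and sample $\lceil z^2\rceil$ points from the resulting convex combination. Their average is within $r/z$ of the projection with positive probability.

Consider an optimal cluster with average cost $r^z$. Apply the above to the balls around its center with radii $r(1+1/z)^i$, $i\ge0$, until the radius reaches $zr$. Serve the points beyond that by a data point within $r$ of the center. This shows that some $\tO(k)$ candidates have cost $O(\OPT)$.

So Fact~\ref{fact:fl} with $\lambda=\Theta(\OPT/k)$ gives $Q$ with $k'=\tO(k)$ and $\Gamma=\tO(1)$. We try the $\tO(1)$ powers of two for $\lambda$ that $\cost(Q_0)$ allows, and keep the cheapest result that meets the size bound. This takes time $m^{O(z^2)}$.

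\emph{Part (b): the error from $g$.} For $T\ge8z$ chosen below, draw $\tO(kT^z\eps^{-2})$ samples from $\pi^Q$. Decompose the normalized weights of each cluster by Lemma~\ref{lem:pieces}, with $r=r_o$. There are $O(k'ze^{z/2})$ pieces, and each is $O(k'ze^{z/2})$-bounded. As $T\ge8$, Lemma~\ref{lem:families}(b) with $j=1$ and Lemma~\ref{lem:families}(c) apply to all pieces and remainders at once, with probability $1-O(1/m)$.

Fix $C$, a remote cluster, and one of its pieces $\nu_i$. Let $c\in C$ be nearest to $o_i$, and let $R=\|o_i-c\|$. Then $R>(T-2)r$ and $R^z=O(R_o^z)$. On the piece, $\ell_x=Tr\ge(T/2)\|x-o_i\|$ and
\[
L_x:=(R-\|x-o_i\|)^z\ \le\ d(x,C)^z\ \le\ U_x:=\|x-c\|^z .
\]
Write $\mathbb E$ for summation against $\nu_i$, and $\hat{\mathbb E}$ for summation against $\xi\nu_i$. By Jensen's inequality, $\mathbb EL\ge(R-r)^z$. Expanding $\|x-c\|^2$ and using $1+y\le e^y$ gives
\[
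U_x\le R^z\exp\big(z\langle x-o_i,o_i-c\rangle/R^2+2zr^2/R^2\big),
\]
so $\mathbb EU\le R^ze^{3zr^2/R^2}$ by Lemma~\ref{lem:pieces}. Therefore $\mathbb EU\le e^\theta\,\mathbb EL$, where
\[
\theta=\frac z{T-3}+\frac{3z}{(T-2)^2}=\frac{z+O(1)}T .
\]

The function $g$ lies between $g^-=(L-(Tr)^z)_+$ and $g^+=(U-(Tr)^z)_+$, and $g^+-g^-\le U-L$. The sums $\mathbb E$ and $\hat{\mathbb E}$ agree within $\delta R^z$ on $g^+$ by Lemma~\ref{lem:families}(b), and on $g^-$ and $L$ by Lemma~\ref{lem:families}(c). Consequently
\begin{align*}
|\hat{\mathbb E}g-\mathbb Eg|&\le(e^\theta-1)\mathbb EL+\delta R^z\\
&\le(e^\theta-1)\min\{\mathbb E\,d(x,C)^z,\ \hat{\mathbb E}\,d(x,C)^z\}+O(\delta)R_o^z .
\end{align*}
The remainder $\mu_0$ has mass at most $1/z$. By~\eqref{eq:crude} and Lemma~\ref{lem:families}(c), its error is $O(\delta+1/T)R_o^z$.

Sum these bounds using~\eqref{eq:remote}, and add the error from $f$. This gives
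\[
|\cost(S,C)-\cost(C)|\le(e^\theta-1)\min\{\cost(S,C),\cost(C)\}+O(\delta+1/T)\cost(C).
\]
Hence, for a constant $c_2$ and also with respect to the original input,
\[
\Big|\ln\frac{\cost(S,C)}{\cost(X,C)}\Big|\le\frac{z+c_2}T+O(\delta).
\]
Take $T=(z+c_2+1)/\alpha$. Then $T^z=O((z/\alpha)^z)$, and the right side is at most $\alpha$ if $c_0$ is small. Finally divide all weights by $\cosh\alpha$. Since $e^{\pm\alpha}/\cosh\alpha=1\pm\eps$, the result is an $\eps$-coreset.
\end{proof}

\subsection{Description of Coreset Construction Algorithms}

Both algorithms reduce the input by Theorem~\ref{thm:old}, compute $Q_0$, and then sample once. In part (a), the distribution comes from Lemma~\ref{lem:sens} if $k<\Gamma_0(8z)^{z+2}$, and it is $\pi^{Q_0}$ otherwise. In part (b), it is $\pi^Q$ for the facility-location solution $Q$, and the weights are then divided by $\cosh\alpha$. The decomposition of Lemma~\ref{lem:pieces} is never computed. After the initial reduction, both algorithms make at most $m^2$ kernel evaluations.

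\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $z\ge1$, $0<\eps\le\eps_0$, and $b=\max\{1,\lfloor k/(8z)\rfloor\}$. Then
\[
N^*(k,z,\eps)=\tilde\Omega\big(\eps^{-2}\min\{k^{\frac z{z+2}}F_z(b),\ k(z/\alpha)^z\}\big).
\]
\end{theorem}

We use three Euclidean instances with unit weights and the linear kernel. Vectors named $e$, $u$ or $f$, with any indices, are orthonormal. Throughout, $S$ is an $\eps$-coreset. Sending one center to infinity shows that its total weight is in $(1\pm\eps)|X|$.

\begin{lemma}\label{lem:tree}
If $2\le k\le(2z)^{z+2}$, then $N^*=\Omega(k\eps^{-2}F_z(b)/z)$.
\end{lemma}
\begin{proof}
Let $\beta=b^{1/z}=O(z)$. Fix a $\beta$-feasible $A\ge\sqrt2$ with $A^z\ge F_z(b)/2$. Put $\tau=\min\{1/A,1/(6z)\}=\Theta(1/z)$, $R=1-3\tau$, and $n_1=\lceil A^z/z\rceil\le3A^z/z$. We first build points $x_1,\dots,x_{n_1}$ and sets $C_i$ of at most $k/2$ centers such that
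\begin{equation}\label{eq:isolate}
d(x_i,C_i)\ge R,\qquad\sum_{i'\ne i}\big(d(x_{i'},C_i)^2+\tau^2\big)^{z/2}=O(1).
\end{equation}
If $b=1$, then $A=\sqrt2$, and $x_i=e_i/2$ with $C_i=\{-x_i\}$ works.

\emph{The tree.} Let $b\ge2$. Take a feasible sequence and replace $r_j$ by $\max(r_j,\tau)$. This keeps $r_0\le1/A$ and lowers the left side of~\eqref{eq:rec} by at most $2\tau$. Split the $n_1$ indices as evenly as possible among at most $b$ nodes of level $0$, and split each node likewise at the next level. Stop at the least level $J$ with $b^{J+1}\ge n_1$, where nodes are singletons. Since $A^z\le2^zb$, we have $J+1\le4z$.

Place a node $v$ of level $0$ at $p_v=e_v$. Place a node $v$ of level $j\ge1$ at $p_v=p_{\mathrm{parent}(v)}+(r_{j-1}^2-r_j^2)^{1/2}e_v$. For the level-$J$ node $v=\{i\}$, let $x_i=p_v+(r_J^2-\tau^2)^{1/2}e'_i$. Every point below a level-$j$ node $v$ then has squared distance $r_j^2-\tau^2$ from $p_v$.

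The set $C_i$ has one center $c_v$ for each sibling $v$ of a node on the path to $i$, so $|C_i|\le4zb\le k/2$. At level $0$, take $c_v=p_v$, which is at distance at least $1$ from $x_i$. At level $j\ge1$, we have $\|x_i-p_v\|^2=2r_{j-1}^2-r_j^2-\tau^2$. Obtain $c_v$ by moving $p_v$ straight away from $x_i$ by $(\rho_j^2-r_j^2)^{1/2}$, in a new direction if $p_v=x_i$. Then $\|x_i-c_v\|\ge1-3\tau$.

By orthogonality, each $x_{i'}$ below $v$ has $\|x_{i'}-c_v\|^2+\tau^2\le\rho_j^2$. At most $2n_1/b^j$ points lie below the siblings of level $j$, and $\rho_j^z=b^j/A^z$. So the sum in~\eqref{eq:isolate} is at most $8zn_1/A^z\le24$.

\emph{The dataset.} Replace each $x_i$ by a cloud of $n_0=\lceil k/\eps^2\rceil$ points $x_i+\tau u_{i,l}$. Under the query $C_i\cup\{x_i+Rf\}$, each point of cloud $i$ costs $(R^2+\tau^2)^{z/2}\ge1/2$, and $X$ costs $O(n_0)$. So $S$ gives each cloud weight $O(n_0)$. It follows that $\Omega(n_1)$ clouds get weight at least $n_0/2$.

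Suppose such a cloud contains $s\le n_0/4$ points of $S$. Split these into at most $\lceil k/2\rceil$ groups of size at most $g=\lceil2s/k\rceil$. Replace the center $x_i+Rf$ by one center $x_i+Rv$ per group, where the unit vector $v$ is $g^{-1/2}\sum_{l\in\text{group}}u_{i,l}$ plus a multiple of $f$.

The squared distances of these $s$ points drop by $2\tau R/\sqrt g$, so their costs all drop by the same $\Delta=\Omega(1/\sqrt g)$. No other cost changes. Comparing the two queries gives $(n_0/2-s)\Delta=O(\eps n_0)$. Hence $g=\Omega(\eps^{-2})$, and $s=\Omega(k\eps^{-2})$ for small $\eps_0$.
\end{proof}

\begin{lemma}\label{lem:remote}
For all $k\ge2$, $N^*=\Omega\big(z^{-2}\min\{k^2,\ k\eps^{-2}(z/\alpha)^z\}\big)$.
\end{lemma}
\begin{proof}
Let $R=(z/\alpha)(1+2/z)^{-2}$, so that $R\ge z/(9\alpha)$ and $R^z\ge e^{-4}(z/\alpha)^z$. For a large constant $c_3$, put
\[
n_2=\big\lfloor\min\{R^2/z^2,k/2\}\big\rfloor,\quad n_1=\lfloor k/(2n_2)\rfloor,\quad g=\lceil c_3zn_1/R^z\rceil,\quad n_3=\lfloor k/(2g)\rfloor .
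\]
For small $\eps_0$ we have $g\le n_1$. The dataset consists of $n_1$ very distant translates of the points $p_{ji}=Re_j/\sqrt z+u_i$, with $j\le n_2$ and $i\le n_3$. Its size is $\Omega(k^2/g)=\Omega(\min\{k^2,kR^{z+2}/z^3\})$. So it suffices to show $|S|=\Omega(|X|/z)$.

Call the $g$ copies with the fewest points of $S$ active. In every other copy we place centers at the points $Re_j/\sqrt z$, so each data point there costs $1$. In an active copy, given bits $s_{ij}\in\{0,1\}$, we place the centers
\[
c_i=Ru_i+\sqrt z\sum_js_{ij}e_j+\mu_if,\qquad\text{with $\mu_i$ chosen so that }\|c_i\|^2=R^2+zn_2 .
\]
At most $k$ centers are used. Since $\langle p_{ji},c_{i'}\rangle=R(\mathbf 1_{i=i'}+s_{i'j})$, a nearest center to $p_{ji}$ is $c_i$. Its squared distance is $D^2-2Rs_{ij}$, for a fixed $D$ with $(R-1)^2\le D^2\le(1+2/z)R^2$.

We can thus make each active point cheap or expensive at will. The cheap cost is $\Omega(R^z)$. The ratio of the two costs is
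\[
\kappa=(1-2R/D^2)^{-z/2}\ge e^{zR/D^2}\ge e^{\alpha(1+2/z)},\qquad\text{and also}\quad\kappa=1+O(\eps).
\]

Measure costs in units of the total cheap cost of all active points. Let $W$ be the cost of the active part of $S$ when it is cheap, and let $s$ be the fraction of active points that lie in $S$. Let $I$ and $I'$ be the costs of $X$ and $S$ in the other copies. Both are $O(n_1/(gR^z))=O(1/(c_3z))$.

First make exactly the active points of $S$ expensive, and then make exactly these points cheap. The two queries give
\[
\kappa W+I'\le(1+\eps)(1+s(\kappa-1)+I),\qquad W+I'\ge(1-\eps)(\kappa-s(\kappa-1)+I).
\]
Eliminating $W$ yields $(1-\eps)\kappa^2-(1+\eps)\le O(\eps)(s+I+I')$. Since $e^{2\alpha}=\frac{1+\eps}{1-\eps}$, the left side is at least $4\eps/z$. For large $c_3$ this forces $s=\Omega(1/z)$, and $|S|\ge s|X|$.
\end{proof}

Put $h=k^{1/(z+2)}$, $L=\lceil6\log_2(1/\eps)\rceil$ and $q=\lfloor c_4/(\eps hL^2)^2\rfloor$, for a small constant $c_4$.

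\begin{lemma}[after~\cite{HHLX}]\label{lem:hhlx}
If $h>2z$, $k\ge2L+2$ and $q\ge1$, then $N^*=\Omega(k^2q/L)$.
\end{lemma}
\begin{proof}
Since $2^L\ge q^3$, we can choose greedily distinct $y_1,\dots,y_q\in\{\pm1\}^L$, no four of which have coordinatewise product $\mathbf1$. For $J\subseteq\{1,\dots,L\}$, let $\ell(s)$ count the minus signs of $y_s$ in $J$. For uniformly random $J$ and any $a\in\mathbb R^q$, the sum $\sum_sa_s(-1)^{\ell(s)}$ has second moment $\|a\|^2$ and fourth moment at most $3\|a\|^4$. Its mean absolute value is thus at least $\|a\|/\sqrt3$.

Let $n_2=\lfloor h^2\rfloor$, $n_1=\lfloor k/(2n_2)\rfloor\le h^z$ and $n_3=\lfloor k/(2L+2)\rfloor$. Take $n_1$ very distant translates of the points
\[
p_{jis}=he_j+u_i+y_s/\sqrt L\qquad(j\le n_2,\ i\le n_3,\ s\le q),
\]
where the $y_s$ use separate coordinates. Then $|X|=\Omega(k^2q/L)$.

Suppose $S$ omits at least half of some copy. Let $a_{jis}$ be the weight of $p_{jis}$ in $S$ minus $1$. A vector $(a_{jis})_s$ with $t$ omitted points has norm at least $t/\sqrt q$. So there are $J$ and signs $\sigma_{ij}$ with
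\begin{equation}\label{eq:disc}
\sum_{i,j}\sigma_{ij}\sum_sa_{jis}(-1)^{\ell(s)}\ge n_2n_3\sqrt q/4 .
\end{equation}

Serve the other copies by their points $he_j$. Let $v=\mathbf1_J/\sqrt L$ and $\lambda_\ell=(|J|-2\ell)/L$ for $0\le\ell\le|J|$. Given numbers $\theta_{ij\ell}\in[0,2/L^2]$, serve the chosen copy by the centers
\[
c_{i\ell}=h(u_i+\lambda_\ell v)+\sum_j\theta_{ij\ell}e_j+\mu_{i\ell}f,\qquad\text{with }\|c_{i\ell}\|^2=8h^2-2+h\lambda_\ell^2 .
\]
At most $k$ centers are used. With $\ell=\ell(s)$,
\[
\|p_{jis}-c_{i'\ell'}\|^2=9h^2+h\big((\lambda_{\ell'}-\lambda_\ell)^2-\lambda_\ell^2-2\cdot\mathbf1_{i=i'}-2\theta_{i'j\ell'}\big).
\]
Hence $c_{i\ell}$ is a nearest center, at squared distance in $[9h^2-4h,9h^2]$. The cost of $X$ is at most $2(3h)^zn_2n_3q$.

As $h>2z$, raising $\theta_{ij\ell}$ from $0$ to $2/L^2$ lowers the costs of its points by at least some $\Delta=\Omega((3h)^z/(hL^2))$ that does not depend on $i,j,\ell$. By continuity we can lower them by exactly $\Delta$. In one query do this where $\sigma_{ij}(-1)^\ell=1$, and in another where it is $-1$. By~\eqref{eq:disc}, the errors of $S$ on the two queries differ by at least $\Delta n_2n_3\sqrt q/4$. For small $c_4$ this exceeds $4\eps(3h)^zn_2n_3q$, a contradiction. So $|S|>|X|/2$.
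\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $h\le2z$, use Lemma~\ref{lem:tree}. Otherwise $F_z(b)\le(k^{1/z}+\sqrt2)^z=O(k)$, so the first term of the claimed bound is $O(k^2/(h\eps)^2)$. If $k<2L+2$, this is $\tO(\eps^{-2})$, and Lemma~\ref{lem:tree} for two centers suffices. If $q=0$, it is $\tO(k^2)$, and Lemma~\ref{lem:remote} suffices. In the remaining case use Lemma~\ref{lem:hhlx}.
\end{proof}

\begin{corollary}\label{cor:tight}
For all $k\ge2$, $z\ge1$ and $0<\eps\le\eps_0$, formula~\eqref{eq:answer} holds up to a further factor $(16z)^{z/\log_2k}$ in each direction. This factor is $\poly(z)$ when $k\ge2^{\Omega(z)}$.
\end{corollary}
\begin{proof}
Write $F_z(k)=k^p$. By Lemma~\ref{lem:F}(i), $p\le1+z/\log_2k$. By Lemma~\ref{lem:F}(ii), $F_z(6kz)\le(6kz)^p$ and $F_z(b)\ge b^p\ge(k/(16z))^p$. Apply Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:airy}]
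The first term attains the minimum in both theorems. Both $\ln(6kz)$ and $\ln b$ are $(1+o(1))\ln k$, so Lemma~\ref{lem:F}(iii) gives the stated expression for $F_z(6kz)$ and for $F_z(b)$. The other factors are $\poly(kz)$, and $\ln(kz)=o(z^{1/3}\ln^{2/3}k)$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:F}}\label{app}

(i) The number $A=\beta$ is feasible because $\rho_1=1$, and $A=\sqrt2$ is feasible with $r_j=1/2$. For $\beta=1$, the limit $r$ of a feasible sequence satisfies $1\le\sqrt{A^{-2}-r^2}+r\le\sqrt2/A$. So $F(1)=\sqrt2$.

The constraint $j=1$ forces $A\le\beta+\sqrt2$. For $\beta\ge1.8$ we have $\beta^2\ge\beta+\sqrt2$, and the sequence $(1/A,0,0,\dots)$ attains this bound.

It remains to show that $A=2\beta$ is infeasible for $1<\beta<\sqrt2$. The constraint $j=2$ gives $\sqrt2r_1\ge1-\beta/2$. The constraint $j=1$, with $\sqrt y\le y+1/4$, then gives $1/(2\beta^2)\ge1/4+(1-\beta/2)^2$. This is false: the sides agree at $\beta=1$, and the left one falls faster because $\beta^3(1-\beta/2)\le27/32$.

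(ii) Let $A\ge1$ be $\beta$-feasible and $0<s<1$. The same sequence shows that $A^s$ is $\beta^s$-feasible, since $\rho_j^s\ge\min(\rho_j,1)$.

(iii) Write $\kappa=2\lambda^3$. Fix $s>0$, put $A=\sqrt2e^{2\lambda^2s}$, and let $\lambda\to0$. We must show that $A$ is eventually feasible if $s<a_1$, and eventually infeasible if $s>a_1$. Put
\[
s_j=s-j\lambda,\quad v_j=\lambda V_j=r_j^2-\tfrac14,\quad e_j=\tfrac14-\tfrac12\rho_j^2,\quad P_j=\sqrt{\tfrac14-v_j-2e_j}.
\]
For bounded $s_j$ we have $e_j=\lambda^2s_j+O(\lambda^4)$ and $P_j<1$. Then~\eqref{eq:rec} says $2r_{j-1}^2-r_j^2\ge(1-P_j)^2$, which is equivalent to
\begin{equation}\label{eq:exact}
v_{j-1}-v_j\ \ge\ e_j+(P_j-\tfrac12)^2\ =\ e_j+\frac{(v_j+2e_j)^2}{(P_j+\frac12)^2}.
\end{equation}
If also $v_j=o(1)$, this reads
\begin{equation}\label{eq:ric}
(V_{j-1}-V_j)/\lambda\ \ge\ s_j+(1+o(1))V_j^2+o(1).
\end{equation}

\emph{The case $s<a_1$.} For $y<a_1$, the function $U(y)=\Ai'(-y)/\Ai(-y)$ satisfies
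\[
U'(y)=y+U(y)^2=\Ai(-y)^{-2}\int_{-y}^\infty\Ai(t)^2\,dt .
\]
This is positive and tends to $0$ as $y\to-\infty$. Fix $0<\theta<a_1-s$ and $y_0<0$ with $U'(y_0+\theta)<\theta$. Take $V_j=U(\max(s_j,y_0)+\theta)$. This sequence is nonincreasing, and $r_0=1/2+o(1)\le1/A$.

When $s_j\ge y_0$, \eqref{eq:ric} holds with slack $\theta-o(1)$. When $s_j<y_0$, we use $y_0+U(y_0+\theta)^2<0$. It shows that the constraint would hold with $r_{j-1}=r_j$ and $s_j=y_0$. The actual $r_{j-1}$ and $\rho_j$ are at least as large, so \eqref{eq:rec} holds.

\emph{The case $s>a_1$.} Integration by parts shows that $\psi(y)=\Ai(-y)\mathbf1_{y\le a_1}$ satisfies $\int\psi'^2=\int y\psi^2$. Shift it right by $(s-a_1)/2$ and approximate. This gives a smooth $\psi$ with compact support in $(-\infty,s)$ and $\int\psi'^2<\int y\psi^2$.

Suppose $A$ is feasible along a sequence $\lambda\to0$. Sum~\eqref{eq:exact} over the $\Theta(1/\lambda)$ indices with $s_j$ in a fixed interval. The left side is $O(1)$, so some index in the interval has $P_j=1/2+o(1)$, and hence $v_j=o(1)$. Take one such interval on each side of the support of $\psi$. By monotonicity, $v_j=o(1)$ uniformly between them, so~\eqref{eq:ric} holds there.

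Let $\psi_j=\psi(s_j)$ and $d_j=\psi_{j+1}-\psi_j$. Multiply~\eqref{eq:ric} by $\lambda\psi_j^2$ and sum by parts:
\[
\lambda\sum_js_j\psi_j^2\le\sum_j\big(2V_j\psi_jd_j-(1-o(1))\lambda V_j^2\psi_j^2\big)+\sum_jV_jd_j^2+o(1).
\]
The first sum on the right is at most $(1+o(1))\sum_jd_j^2/\lambda$. The second is $o(1)$, because $V_j=o(1/\lambda)$ and $\sum_jd_j^2=O(\lambda)$. In the limit $\int y\psi^2\le\int\psi'^2$, a contradiction. \qed

\end{document}
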